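# The Worst-Case Cost of Simultaneous Inference for Counterfactual Distributions Lies Between Two Powers of log log n

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal learning, like most identification strategies, is better understood for counterfactual means than for counterfactual distributions. This paper asks how much harder the distribution is when nothing is assumed about how the means are estimated.

First, suppose that $N$ observations estimate the counterfactual probability of every outcome event with root mean squared error $r$. We prove that, in any statistical model and at any fixed confidence level, $O((\log\log m)^2)$ times as many observations estimate the CDF at $m$ thresholds simultaneously with error $O(r)$. The union bound needs a factor $\log m$. Under strict latent positivity, known root-$n$ error bounds for the means therefore give honest simultaneous bands of width $O(\log\log n/\sqrt n)$.

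Second, we prove that a loss of this kind is unavoidable. For every $\gamma<1/2$, we construct a proximal model with a binary confounder and a weak proxy in which all bounded counterfactual means have uniformly asymptotically linear estimators. Yet every estimator of the CDF, or of the quantile treatment effect, has worst-case uniform error at least $(\log\log n)^\gamma/\sqrt n$.

Finally, in a second constructed model, the outcome bridge is known and has bounded variance, and every estimator still loses a factor of order at least $(\log^* n)^{1/4}$.

The worst-case power of $\log\log n$ thus lies in $[1/2,1]$. We do not determine it exactly.

## 1 Introduction

Proximal causal learning recovers causal effects under hidden confounding from two proxies of the confounder (Miao et al., 2018; Cui et al., 2024). Wang et al. (2026) extend it from means to simultaneous bands for the counterfactual CDF and the quantile treatment effect, and allow the proxies to be weak. Their argument uses the form of one ridge estimator, together with envelope and entropy conditions on the bridges.

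This passage from means to distributions is usually made afresh for each estimator and each identification strategy. In a randomized experiment it costs only a constant, by the inequality of Dvoretzky, Kiefer and Wolfowitz (1956). Finding its cost in general raises three challenges.

*First*, a good estimator of a mean may depend nonlinearly on the outcome, so its errors at nearby thresholds need not be related. *Second*, a loss incurred by one procedure may be an artifact of that procedure, so a real loss must be proved against all estimators. *Third*, it is not clear whether the difficulty disappears once the outcome bridge is known.

First, this paper gives a reduction that applies to any mean estimator with a mean squared error bound over outcome events (Theorem 3.1). It multiplies the sample size by $O((\log\log m)^2)$ and the error by a constant. It assumes no linearity, influence function, entropy bound or proxy strength. Under strict latent positivity it yields finite-sample bands for the CDF and the quantile treatment effect (Corollary 3.1).

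Second, this paper shows that no constant multiple of the sample size suffices (Theorem 3.2). In a constructed proximal model, the factor must be at least $(\log\log n)^{1-\varepsilon}$. Hence the minimax rates for counterfactual means and counterfactual distributions can differ, even when the means have bounded influence functions and negligible remainders.

Finally, this paper shows that the root-$n$ rate can fail when the outcome bridge is known, so that each mean is estimated without bias by a sample average (Theorem 3.3).

## 2 Background and Notation

We observe independent copies of $O=(Y,A,Z,W,X)$. Here $Y=Y(A)$ is a real outcome, $A\in\{0,1\}$ is the treatment, $X$ collects the covariates, and $Z,W$ are proxies of a hidden confounder $U$. A *model* is a set of laws of these variables.

Let $\nu_a$ be the law of $Y(a)$, with CDF $F_a$ and quantile function $Q_a$. The quantile treatment effect is $\Delta_Q=Q_1-Q_0$. For a signed measure $\mu$, write $\mu(g)=\int g\,d\mu$. The iterated logarithm $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ to at most $1$.

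### 2.1 Proximal Identification

A law is *proximal* if $(Y(0),Y(1),W)\perp(A,Z)\mid U,X$ and there are bridges satisfying

$$
E\{h_{a,y}(W,X)\mid U,X\}=P\{Y(a)\le y\mid U,X\},\qquad
E[\mathbf 1\{A=a\}q_a(Z,X)\mid U,X]=1 .
$$

Then $F_a(y)=E\,h_{a,y}(W,X)$. The proxy $Z$ is *complete* if $E\{f(U,X)\mid Z,A=a,X\}=0$ implies $f=0$ almost surely, and likewise for $W$.

The lower bounds are proved for proximal laws. The upper bound does not use this structure.

### 2.2 Related Work and Challenges

Uniform inference on counterfactual distributions is developed by Chernozhukov et al. (2013), Belloni et al. (2017), Hirata et al. (2026) and Wang et al. (2026). These results analyze particular estimators under conditions that hold uniformly in the threshold. Bartl and Mendelson (2025) estimate many means simultaneously under weak tail conditions. Their procedure requires individual observations of the functions, approximate knowledge of their $L_2$ distances, and an $L_4$–$L_2$ norm equivalence. On the negative side, Smucler et al. (2025) show that weak proxies can prevent uniform inference on a single mean. In our examples every bounded mean remains estimable at the root-$n$ rate.

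*Challenge 1: Arbitrary mean estimators.* The standard general device takes medians over independent folds (Nemirovsky and Yudin, 1983) and applies a union bound. It needs order $\log m$ folds for $m$ thresholds, which turns $n^{-1/2}$ into $\sqrt{\log n/n}$. We know of no better published bound for arbitrary estimators.

*Challenge 2: A lower bound against all estimators.* Menshov's orthogonal series show that a process can have bounded variances and a large supremum (see Kashin and Saakyan, 1989). This defeats a given estimator. A minimax bound must also defeat every other use of the data, while leaving each mean estimable at every law in the model.

*Challenge 3: A known outcome bridge.* With a known bridge there is no bias to control. The question is whether a variance bound alone then gives root-$n$ bands.

Several tools are borrowed. Random sign queries for estimating a vector in $\ell_2$ and finding its large coordinates go back to sketching and statistical query algorithms (Charikar et al., 2002; Feldman et al., 2017). The lower bound uses the secret sharing scheme of Shamir (1979), and hides a bounded weight in a variable with many levels, as in Robins and Ritov (1997). The function $\log^*$ also appears in private learning of thresholds (Bun et al., 2015), although no privacy constraint is imposed here.

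## 3 From Counterfactual Means to Simultaneous Inference

Sections 3.1–3.3 take up the three challenges in order.

### 3.1 A Reduction for Arbitrary Mean Estimators

Let $\nu$ be any probability measure on $\mathbb R$ attached to the law of the data, and let $F$ be its CDF.

**Assumption 3.1.** For each finite union of intervals $B$, a statistic $T_B$ computed from $N$ observations satisfies $E\{T_B-\nu(B)\}^2\le r^2$, where $r>0$.

Typically $T_B$ is a method for binary outcomes applied to $\mathbf 1\{Y\in B\}$. The assumption concerns unions of intervals, and not only half-lines. No relation between different $T_B$ is required.

**Theorem 3.1.** *Fix $y_1<\dots<y_m$ with $m\ge2$, and fix $0<\alpha\le1/2$. Put*
$$L=\big\lceil\log_2\{\alpha^{-1}\log_2(4m)\}\big\rceil .$$
*There is an estimator $\widehat F$ that uses the data only through the statistics $T_B$ on at most $353L^2$ independent folds of size $N$, and does not use $r$, such that under Assumption 3.1*
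$$P\Big\{\max_{i\le m}|\widehat F(y_i)-F(y_i)|\le 802\,r\Big\}\ge1-\alpha .$$

The proof is in Appendix A. A pilot estimate can be substantially wrong only in a few places, but the error at one place may be spread thinly over many scales. The estimator keeps weights on the thresholds and uses random recodings of the outcome to move weight toward those places. After $O(L^2)$ rounds they lie in a set of size $2^{O(L^2)}$, on which the union bound is affordable.

**Corollary 3.1.** *Suppose that $Y(a)\perp A\mid U,X$, that $P(A=a\mid U,X)\ge c>0$, and that Assumption 3.1 holds for $\nu_a$, for both arms. Define $L$ with $m=N\ge2$, and let*
$$\epsilon=802\,r+\frac{\log\{(N+1)/\alpha\}}{cN}.$$
*From $n\ge354L^2N$ observations one can compute $\widehat F_0,\widehat F_1$ such that, with probability at least $1-3\alpha$, the following hold for both arms.*

1. *We have $\sup_y|\widehat F_a(y)-F_a(y)|\le\epsilon$.*
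2. *For all $\tau\in(2\epsilon,1-2\epsilon)$, the numbers $Q_a^{\pm}(\tau)=\inf\{y:\widehat F_a(y)\ge\tau\pm\epsilon\}$ satisfy*
$$Q_a(\tau-2\epsilon)\le Q_a^-(\tau)\le Q_a(\tau)\le Q_a^+(\tau)\le Q_a(\tau+2\epsilon).$$

When $r$ and $c$ are known, $\widehat F_a\pm\epsilon$ is an honest CDF band, and $[Q_1^--Q_0^+,\,Q_1^+-Q_0^-]$ is a simultaneous band for $\Delta_Q$. This inversion is that of Chernozhukov et al. (2020), and the width bound has the form given by Wang et al. (2026). If $r=O(N^{-1/2})$, then $\epsilon=O(\log\log n/\sqrt n)$.

Other rates transfer as well. For an observed confounder with $d$ levels under strict overlap, Tan and Syrgkanis (2026) obtain the error $N^{-1/2}+d/(N\log N)$ for binary outcomes. Using $\log n$ folds would erase the logarithmic gain in the second term. Theorem 3.1 multiplies that term by $O((\log\log n)^2)$.

### 3.2 A Lower Bound under Weak Proxies

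**Theorem 3.2.** *For every $\gamma<1/2$ there is a model $\mathcal M$, not depending on the sample size, with the following properties.*

1. *Every law is proximal, with $X$ constant, $U$ binary and $1/3\le P(A=1\mid U)\le2/3$. Both proxies are complete. The bridges satisfy $0<q_a\le3$ and $E\sup_y h_{a,y}^2\le4$. The law $\nu_0$ is uniform on $[0,1]$, and $\nu_1$ has a density on $[0,1]$ with values in $[1/4,3]$.*

2. *For every $N$ and every measurable $g$ with $|g|\le1$, there is an estimator $T_N(g)$ such that*
$$T_N(g)-\nu_1(g)=\frac{9}{4N}\sum_{i=1}^N\big[A_ig(Y_i)-E\{Ag(Y)\}\big]+\mathrm{Rem}_N(g).$$
*The sequence $\sup_{P\in\mathcal M}\sup_g N\,E\,\mathrm{Rem}_N(g)^2$ is bounded and tends to zero.*

3. *Taking the infimum over all estimators based on $n$ observations,*
$$\liminf_{n\to\infty}\ \inf_{\widehat F}\ \sup_{P\in\mathcal M}P\Big\{\sup_y|\widehat F(y)-F_1(y)|\ge\frac{(\log\log n)^\gamma}{\sqrt n}\Big\}\ge\frac12 .$$
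*The same holds for estimating $\Delta_Q$ uniformly on $[1/4,3/4]$.*

The proof is in Appendix B. By part 2, Assumption 3.1 holds with $r=O(N^{-1/2})$. Applying Theorem 3.1 to the grid $\{i/n\}$ and comparing with part 3 shows that its number of folds cannot be reduced to $O((\log\log m)^{1-\varepsilon})$, whatever constant replaces $802$. Since the midpoint of a band is an estimator, part 3 also excludes honest bands of width $O(n^{-1/2})$ at any confidence level above $1/2$.

The construction perturbs the counterfactual law near a secret location. The proxy $W$ occasionally carries a table with one true entry and many random entries. A function $g$ whose mean is sensitive to the perturbation singles out the true entries, so its mean can be estimated. Without such a $g$, the tables do not even reveal the sign of the perturbation.

The laws that are hard at sample size $n$ have maximal correlation $\kappa$ between $Z$ and $W$, given $A$, with $\kappa\to0$ and $n\kappa^2\to\infty$. There is no conflict with Wang et al. (2026), whose conditions include consistent estimation of both bridges in prespecified bases.

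### 3.3 A Lower Bound with a Known Outcome Bridge

**Theorem 3.3.** *There is a model satisfying part 1 of Theorem 3.2 and a known linear map $g\mapsto h_g$ such that, for every law in the model and every $|g|\le1$,*
$$E\{h_g(W)\mid U\}=E\{g(Y(1))\mid U\},\qquad \operatorname{Var}h_g(W)\le128 .$$
*Nevertheless, for all large $n$,*
$$\inf_{\widehat F}\ \sup_P\ P\Big\{\sup_y|\widehat F(y)-F_1(y)|\ge\frac{(\log^*n)^{1/4}}{10\sqrt n}\Big\}\ge\frac25 .$$

The proof is in Appendix C. In this model the sample average of $h_g(W)$ is unbiased for $\nu_1(g)$, with variance at most $128/n$ for every $n$.

## 4 Discussion

Consider all models with strict latent positivity in which outcome events have uniformly root-$n$ estimators in mean square. Let $\gamma^*$ be the infimum of the $\gamma$ for which each of them admits uniform CDF error $O_P((\log\log n)^\gamma/\sqrt n)$ over the model. We have proved $1/2\le\gamma^*\le1$. The exact value remains open.

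The results are statements about information. The constants are large, and we make no claim of computational efficiency. The lower-bound models are built for the purpose. They rule out a general theorem that transfers root-$n$ rates from means to distributions, but they imply no loss in any particular standard model.

## A Derivation and Proof for the Reduction

### A.1 The Tree and the Pilot Estimate

The thresholds cut $\mathbb R$ into the cells $(-\infty,y_1],(y_1,y_2],\dots,(y_m,\infty)$. Add empty cells on the right until there are $2^D$, where $D=\lceil\log_2(m+1)\rceil$. Then $L\ge3$ and $D+1\le\alpha2^L$.

View the cells as the leaves of a complete binary tree with root $o$, and identify a node with its set of leaves. A node counts as its own ancestor and descendant. Write $z_i$ for the ancestor of $z$ at depth $i$.

For a descendant $z$ of $u$, let $[u,z)$ be the set of leaves of $u$ strictly to the left of $z$. It is a disjoint union of at most $D$ non-root nodes. It suffices to estimate $\nu[o,x)$ for every leaf $x$.

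For a function $g$ from the leaves to $\{-1,0,1\}$, put $T(g)=T_{\{g=1\}}-T_{\{g=-1\}}$. With $\rho=2r$,
$$E\{T(g)-\nu(g)\}^2\le\rho^2. \tag{A.1}$$

Use the first fold as follows. For a non-root node $v$, let
$$\tilde\nu(v)=E_\varepsilon\Big\{\varepsilon_v\,T\Big(\sum_u\varepsilon_u\mathbf 1_u\Big)\Big\},$$
where $u$ runs over the nodes at the depth of $v$ and the $\varepsilon_u$ are independent uniform signs. The same formula with $\nu$ in place of $T$ gives $\nu(v)$. Bessel's inequality at each depth and (A.1) give $E\sum_v\{\tilde\nu(v)-\nu(v)\}^2\le D\rho^2$.

Project the vector $(\tilde\nu(v))_v$ orthogonally onto the linear space of vectors that come from signed measures on the leaves. Call the result $\bar\nu$, and put $\delta=\nu-\bar\nu$. Projection does not increase the distance to $\nu$. By Markov's inequality, with probability at least $1-\alpha/4$,
$$\sum_{v\ne o}\delta(v)^2\le2^{L+2}\rho^2. \tag{A.2}$$
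From now on we condition on a first fold satisfying (A.2).

For pairwise disjoint sets $E_i$ of the form $[u,z)$, the Cauchy–Schwarz inequality gives
$$\sum_i\delta(E_i)^2\le D\sum_{v\ne o}\delta(v)^2\le2^{2L+2}\rho^2. \tag{A.3}$$

Call a node $v$ *bad* if $|\delta[v,x)|>400\rho$ for some leaf $x$ below it. Such a node is a proper ancestor of a node $v'$ with $|\delta(v')|>400\rho/D$. By (A.2), there are at most $D^32^{L+2}/400^2\le2^{4L}$ bad nodes.

### A.2 Random Recodings of the Outcome

Let $\pi$ be a measure giving positive mass to every leaf. A *schedule* is a sequence of depths
$$0=e_0\le s_1<e_1\le s_2<e_2\le\dots\le s_H<e_H\le D,\qquad1\le H\le L .$$
The number of pairs consisting of a schedule and an index $1\le h\le H$ is at most $L^2(D+1)^{2L}\le2^{3L^2}$.

Fix a schedule. Independently for every $h$ and every node $u$ of depth $s_h$, draw a uniform sign $\varepsilon_u$ and, independently, a descendant $\Gamma(u)$ of depth $e_h$. To draw $\Gamma(u)$, choose a descendant of depth $e_h-1$ with probability proportional to $\pi$, and then choose one of its two children uniformly. Write $P_*$ and $E_*$ for probability and expectation over these draws.

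Call a node $u$ of depth $s_h$ *active* if $u\subseteq\Gamma(u_{s_i})$ for all $1\le i<h$. Define
$$g=\sum_{u\text{ active}}\varepsilon_u\mathbf 1_{[u,\Gamma(u))}.$$
The sets in this sum are disjoint, because an active node strictly below $u$ lies inside $\Gamma(u)$. So $g$ takes values in $\{-1,0,1\}$.

For a node $z$ of depth $e_h$, let
$$\mathcal E(z)=\{\Gamma(z_{s_i})=z_{e_i}\text{ and }\varepsilon_{z_{s_i}}=1\text{ for all }1\le i\le h\}.$$
In particular, $\mathcal E(o)$ is the sure event. Given $\mathcal E(z)$, the nodes $z_{s_i}$ are active, and all other signs remain uniform and independent of the $\Gamma(u)$. Hence
$$E_*\{g\mid\mathcal E(z)\}=\sum_{i=1}^h\mathbf 1_{[z_{s_i},z_{e_i})}. \tag{A.4}$$

Given a fold, put $\xi=T(g)-\bar\nu(g)$ and $M(z)=E_*\{\xi\mid\mathcal E(z)\}$. For $u$ of depth $s_h$, define the score
$$\lambda(u)=\max_z\frac{P_*\{\mathcal E(z)\}\,\{M(z)-M(z_{e_{h-1}})\}^2}{E_*\xi^2},$$
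where $z$ runs over the descendants of $u$ at depth $e_h$, and $0/0=0$.

**Lemma A.1.** *For every fold, schedule and $h$, the scores of the nodes of depth $s_h$ sum to at most one.*

*Proof.* For each $u$, take a maximizing $z$ and put $\mathcal E'=\mathcal E(z_{e_{h-1}})$. Define
$$\phi_u=\frac{\mathbf 1_{\mathcal E'}}{P_*(\mathcal E')}\left(\frac{\mathbf 1\{\Gamma(u)=z,\ \varepsilon_u=1\}}{P_*\{\Gamma(u)=z,\ \varepsilon_u=1\}}-1\right).$$
Then $M(z)-M(z_{e_{h-1}})=E_*(\xi\phi_u)$ and $E_*\phi_u^2\le1/P_*\{\mathcal E(z)\}$. The first factor of $\phi_u$ involves only draws at depths less than $s_h$. The second is centered and involves only the draws at $u$. So the $\phi_u$ are orthogonal, and Bessel's inequality gives the claim. ∎

### A.3 Proof of Theorem 3.1

*Step 1: Update the weights.* Start with $\pi$ uniform of total mass $1/2$. Perform $32L^2$ rounds, each with a new fold. In a round, compute the scores for every schedule and every $h$, using the current $\pi$. For each score $\lambda(u)$, add the mass
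$$2^{-3L^2}\lambda(u)/(64L^2)$$
to $\pi$, spread evenly over the leaves of $u$. By Lemma A.1, the total mass never exceeds one.

Put $\ell(v)=-\log_2\pi(v)$. Then $0\le\ell\le D+1$. Moreover, $\ell$ is nondecreasing along each path from the root and nonincreasing from round to round. We show that, with high probability, every bad node ends with $\ell\le40L^2$.

*Step 2: Define a potential.* Fix a bad node $v$ and a leaf $x$ with $\delta[v,x)>400\rho$. The case of a negative sign is symmetric.

For $\theta\in[0,1]$, let $v(\theta)$ be the first node on the path from $v$ to $x$ whose child $v'$ on that path satisfies $\delta[v,v')>400\rho\theta$. The depth of $v(\theta)$ is nondecreasing in $\theta$, and
$$\delta[v,v(\theta))\le400\rho\theta<\delta[v,v'). \tag{A.5}$$
These nodes do not change between rounds. Define
$$\Psi=\int_0^1\log_2\max\{\ell(v(\theta)),1\}\,d\theta .$$
Then $0\le\Psi\le L$, and $\Psi$ never increases.

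Consider a round that starts with $\ell(v)>40L^2$. Steps 3 and 4 show that, with conditional probability at least $1/2$, the round decreases $\Psi$ by at least $1/(4L)$.

*Step 3: Choose a schedule.* The sets $I_j=\{\theta:2^j\le\ell(v(\theta))<2^{j+1}\}$ partition $[0,1]$ into at most $L$ intervals. Each nonempty one has $2^j>20L^2$. Keep those of length at least $1/(2L)$. Their total length is at least $1/2$.

In the right half of a kept $I_j$, take 17 points with spacing $|I_j|/40$. Two consecutive points $\theta_j<\theta_j'$ satisfy
$$\ell(v(\theta_j'))-\ell(v(\theta_j))\le2^{j-4}. \tag{A.6}$$
For the $h$th kept interval, let $s_h$ be the depth of $v(\theta_j)$, and let $e_h$ be one more than the depth of $v(\theta_j')$. Later intervals have strictly larger $\ell$, hence strictly deeper nodes, so this is a schedule. It does not depend on the current fold. By (A.5),
$$\sum_h\delta[x_{s_h},x_{e_h})\ge400\rho\sum_{j\text{ kept}}|I_j|/40\ge5\rho. \tag{A.7}$$

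*Step 4: Show that the potential falls.* Write $\xi=\delta(g)+\{T(g)-\nu(g)\}$. By (A.4), (A.1) and Jensen's inequality, $M(x_{e_H})-M(o)$ differs from the left side of (A.7) by a variable with second moment at most $4\rho^2$. So $M(x_{e_H})-M(o)\ge\rho$ with probability at least $3/4$.

By (A.3), $E_*\delta(g)^2\le2^{2L+2}\rho^2$, and hence $E\,E_*\xi^2\le2^{2L+4}\rho^2$. So $E_*\xi^2\le2^{2L+6}\rho^2$ with probability at least $3/4$.

Suppose both events occur. Then some $h$ satisfies $M(x_{e_h})-M(x_{e_{h-1}})\ge\rho/L$. Let $I_j$ be its interval. Summing (A.6) over the kept intervals up to $I_j$ gives
$$P_*\{\mathcal E(x_{e_h})\}=\prod_{i\le h}\frac{\pi(x_{e_i-1})}{4\,\pi(x_{s_i})}\ge2^{-2L-2^{j-3}} .$$
Thus $\lambda(v(\theta_j))\ge L^{-2}\,2^{-4L-6-2^{j-3}}$. After the update,
$$\ell(v(\theta_j))\le2^{j-3}+3L^2+4L+12+4\log_2L\le2^{j-3}+7L^2\le2^{j-1}.$$

For $\theta$ in the left half of $I_j$, the node $v(\theta)$ is an ancestor of $v(\theta_j)$. Its value of $\ell$ therefore falls from at least $2^j$ to at most $2^{j-1}$. So $\Psi$ falls by at least $|I_j|/2\ge1/(4L)$.

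*Step 5: Cover all bad nodes.* Such a fall can occur at most $4L^2$ times. By Hoeffding's inequality, the probability that $\ell(v)>40L^2$ after the last round is at most
$$P\{\mathrm{Bin}(32L^2,1/2)\le4L^2\}\le e^{-9L^2}.$$
Since $2^{4L}e^{-9L^2}\le\alpha/4$, all bad nodes end with $\ell\le40L^2$, except with probability $\alpha/4$.

*Step 6: Correct the pilot.* For a leaf $x$, let $v_x$ be the first node on its path with $\ell>40L^2$, or $x$ itself if there is none. On the event of Step 5, $v_x$ is not bad.

Every $v_x$ is a child of a node with $\pi\ge2^{-40L^2}$, so there are at most $2^{40L^2+L+1}$ distinct nodes $v_x$. For each of them, let $\widehat\nu[o,v_x)$ be a median of $T_{[o,v_x)}$ over $320L^2$ new folds. By the Chebyshev and Hoeffding inequalities, its error exceeds $2r$ with probability at most $e^{-40L^2}$. The union of these events has probability at most $\alpha/4$.

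Estimate $\nu[o,x)$ by $\widehat\nu[o,v_x)+\bar\nu[v_x,x)$. Outside the three exceptional events, the error is at most $2r+400\rho=802r$ for every $x$. The procedure uses $1+352L^2$ folds and never uses $r$. ∎

### A.4 Proof of Corollary 3.1

Take the outcomes of one extra fold as thresholds, adding arbitrary points if there are ties. Represent these outcomes as quantile transforms of independent uniform variables. An open interval containing no threshold then has probability under the law of $Y$ at most the largest of the $N+1$ uniform spacings. That spacing exceeds $u$ with probability at most $(N+1)e^{-Nu}$.

The assumptions give $\nu_a(B)\le P(Y\in B)/c$. So, with probability at least $1-\alpha$, every such interval has $\nu_a$-mass at most $\log\{(N+1)/\alpha\}/(cN)$.

Apply Theorem 3.1 to both arms on the remaining folds. Extend $\widehat F_a$ as a constant to the right of each threshold, and as zero to the left of the first. This proves part 1. Part 2 follows by inverting $F_a-\epsilon\le\widehat F_a\le F_a+\epsilon$. ∎

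## B Derivation and Proof for the Lower Bound under Weak Proxies

In this appendix $t$ is a fixed positive integer, and constants may depend on $t$.

### B.1 Perturbations Indexed by Keys

A *switch* is a signed measure on $[0,1]$ with a density and total mass zero, together with two intervals $I_+$ and $I_-$ on which its distribution function equals $+1$ and $-1$. It has no mass in these intervals. A *copy* on an interval is the image under the increasing affine map onto that interval.

The level-0 switch spreads the masses $1,-2,1$ uniformly over the first, third and fifth fifths of $[0,1]$. Its intervals $I_+$ and $I_-$ are the second and fourth fifths.

A level-$s$ switch is built from level-$(s-1)$ switches $\omega_1,\dots,\omega_{b_s}$ and signs $\varepsilon_1,\dots,\varepsilon_{b_s}$, as follows.

1. Start with the interval $[0,1]$. For $i=1,\dots,b_s$, put a copy of $\varepsilon_i\omega_i/b_s$ on the current interval. Then pass to the image of the interval $I_{\varepsilon_i}$ of $\omega_i$.
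2. Let $\chi$ be the sum of these copies. Its distribution function equals $1$ on the last interval.
3. Put a copy of $\chi$ on $[0,1/2]$ and a copy of $-\chi$ on $[1/2,1]$. The two images of the last interval are the new $I_+$ and $I_-$.

Each $\omega_i$ has its own signs. A level-$t$ switch is thus determined by $t$ sign strings, which we call *keys*. Its level-$s$ key has length $b_sb_{s+1}\cdots b_t$, with the signs listed in order of placement.

Now take $J$ level-$t$ switches, called *blocks*. Block $j$ has keys $k_j=(k_{j,1},\dots,k_{j,t})$, of lengths $d_{j,1},\dots,d_{j,t}$. Let $\mu_1$ be the copy of block 1 on $[1/4,3/4]$. Let $\mu_{j+1}$ be the copy of block $j+1$ on the $+$ interval of $\mu_j$. Then $\mu_j$ depends only on $k_1,\dots,k_j$. Put
$$\mu=\frac1J\sum_{j=1}^J\mu_j,\qquad S=\sum_{j,s}d_{j,s}.$$

**Lemma B.1.**

1. *Each $\mu_j$ has total variation norm at most $2^{t+2}$. The measure $\mu$ has total mass zero and density bounded by $20\cdot10^S$.*
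2. *The distribution function of $\mu$ has maximum $1$ and minimum at least $-1/J$.*
3. *Fix $|g|\le1$ and all keys except $k_{j,s}$, and draw $k_{j,s}$ uniformly. Then $\mu_j(g)$ is a sum of $d_{j,s}$ martingale differences, each bounded by $2^{t+2}/d_{j,s}$.*

*Proof.* The norm is $4$ at level 0 and at most doubles at each level. By induction, the intervals $I_\pm$ of a switch of positive level with $S'$ signs have equal length, at least $10^{-S'}$. So every level-0 copy in $\mu$ sits on an interval of length at least $10^{-S}/2$. These copies have weights at most one in absolute value and essentially disjoint supports. This proves part 1.

By induction, the distribution function of a switch lies in $[-1,1]$. Suppose $\mu_j$ is the last block placed on an interval containing $y$. At $y$, the earlier blocks have distribution function $1$ and the later blocks have distribution function $0$. On the $+$ interval of $\mu_J$, all blocks have distribution function $1$. This proves part 2.

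For part 3, consider a level-$u$ switch $\omega$, with $u\ge s$, containing $d$ level-$s$ signs. We claim that $\omega(g)$ is a sum of these signs times predictable coefficients bounded by $2^{u+2}/d$. By construction,
$$\omega(g)=\frac2{b_u}\sum_{i=1}^{b_u}\varepsilon_i\,\omega_i(g_i),$$
where $g_i$ is half the difference of two affine rescalings of $g$. So $|g_i|\le1$, and $g_i$ depends only on the switches and signs with index less than $i$.

If $u=s$, this is the claim, because $|\omega_i(g_i)|\le2^{s+1}$. If $u>s$, the $\varepsilon_i$ are fixed. The induction hypothesis applied to each $\omega_i(g_i)$ gives coefficients bounded by $(2/b_u)\,2^{u+1}/(d/b_u)=2^{u+2}/d$. ∎

### B.2 Embedding in a Proximal Law

Fix an index $n$, keys, a number $\sigma\in\{-1,0,1\}$, a probability $p$, and an amplitude $\eta>0$ with $\eta^2\le p$ and $20\cdot10^S\eta\le1/4$. Fix also a law $G$ on $[0,1]$ with density in $[1/2,2]$, signs $\zeta_1,\dots,\zeta_{n^3}$, and the law of a random *message*.

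Let $P(U=1)=2/3$ and $P(U=-1)=1/3$. Given $U$, draw the following independently.

- The treatment has $P(A=1\mid U=1)=1/3$ and $P(A=1\mid U=-1)=2/3$.
- The outcome $Y(0)$ is uniform on $[0,1]$, and $Y(1)\sim G+\eta\sigma U\mu$.
- The proxy $Z$ equals $(V,\zeta_VU)$, with $V$ uniform on $\{1,\dots,n^3\}$.
- With probability $1-p$, the proxy $W$ equals $\varnothing$. Otherwise $W=(n,U,\text{message})$, where the message is independent of $U$.

Then $P(A=1)=4/9$ and $E(U\mid A=1)=0$. Hence
$$Y\mid A=1\ \sim\ G,\qquad\nu_1=G+\eta\sigma\mu/3. \tag{B.1}$$

**Lemma B.2.** *These laws satisfy part 1 of Theorem 3.2. Moreover, let $G$ be uniform, and draw the keys and $\zeta$ uniformly. For two values of $\sigma$, the total variation distance between the resulting laws of $n$ observations exceeds that between the two message sequences by at most $O(1/n+np\eta)$.*

*Proof.* Under each law, $Z$ determines $U$, and $W$ reveals $U$ with positive probability. So both proxies are complete. The bridges are
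$$q_a(Z)=\frac1{P(A=a\mid U)},\qquad h_{1,y}(W)=G(-\infty,y]+\frac{\eta\sigma}{p}\,\mu(-\infty,y]\;U\mathbf 1\{W\ne\varnothing\},$$
and $h_{0,y}=F_0(y)$. The $L_2$ norm of $\sup_y|h_{1,y}|$ is at most $1+\eta/\sqrt p\le2$. The density bounds follow from Lemma B.1.

With probability $1-O(1/n)$, the $V_i$ are distinct. On that event, after averaging over $\zeta$, the second coordinates of the $Z_i$ are independent uniform signs, independent of everything else.

Now omit $Z$. A treated outcome with $W=\varnothing$ has law exactly $G$. A treated outcome with $W\ne\varnothing$ has law within $O(\eta)$ of $G$ in total variation. Replacing all treated outcomes by independent draws from $G$ therefore costs $O(np\eta)$. The resulting data can be generated from the message sequence without knowing $\sigma$. ∎

### B.3 The Messages and the Model

Choose $t$ with $(t-1)/(2t+2)>\gamma$. For an integer $R\ge2$, put
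$$J=R^{2t+2},\qquad b=J^3,\qquad d_{j,s}=b^{\,jt-s+1}.$$
Thus block $j$ uses $b_1=\dots=b_{t-1}=b$ and $b_t=d_{j,t}$. The keys shorter than $k_{j,s}$ are those of the earlier blocks and those $k_{j,s'}$ with $s'>s$. Their total length, plus one, is at most $2d_{j,s}/b$.

For large $n$, let $R$ be the largest integer with $2b^{Jt}\le\frac14\log_{10}n$. Then
$$10^S\le n^{1/4},\qquad J\asymp\frac{\log\log n}{\log\log\log n}.$$
Set
$$\eta=\frac{R^{t-1}}{\sqrt n},\qquad p_s=\frac{R^{2t+1-2s}}n\quad(1\le s\le t+1),\qquad p=\sum_sp_s .$$
The requirements of Section B.2 hold for large $n$, and $np\eta\to0$.

Take $\sigma=\pm1$ and write $k_0=\sigma$. An observation carries a message of *type* $s$ with probability $p_s$, and the message states its type. A message of type $t+1$ discloses $\sigma$ and all the keys.

For $s\le t$, fix a prime field $\mathbb F$ with $J<|\mathbb F|\le2J$. A message of type $s$ is generated with fresh randomness, as follows.

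1. For each sign $e$ occurring in $k_0,\dots,k_J$, independently draw a uniform polynomial $P_e$ over $\mathbb F$ of degree less than $2t$, subject to $P_e(0)=e$. The *address* $z_j$ is the list of the values $P_e(j)$ over the signs in $k_0,\dots,k_{j-1}$.
2. Sample each block $j\in\{1,\dots,J\}$ independently with probability $R^s/J$.
3. For each sampled block, include a *report* $(j,k_{j,1},\dots,k_{j,s-1},f)$. Here $f$ is a table indexed by all possible addresses for block $j$, with entries in $\{\pm1\}^{d_{j,s}}$. Its true entry is $f(z_j)=k_{j,s}$. All other entries are independent and uniform.

Let $\mathcal M_n$ consist of these laws for all $\sigma$, keys, $\zeta$ and $G$. Let $\mathcal M$ be the union of the $\mathcal M_n$ over all sufficiently large $n$.

The proxy $W$ is an erasure channel for $U$, with an independent message attached. So the maximal correlation between $Z$ and $W$ given $A$ is $\sqrt p$, and $np\to\infty$.

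### B.4 Estimating Every Bounded Mean

**Lemma B.3.** *For each $|g|\le1$, one message of type $s\le t$ gives an estimate of $\sigma\mu(g)$ with mean squared error at most $CR^{-2s}$, for all $\sigma$ and all keys.*

*Proof. Step 1: Recognize the true entries.* In a report on block $j$, call a table entry *marked* if some choice of the shorter keys gives $|\mu_j(g)|>1/J$ when this entry is used as $k_{j,s}$ together with the displayed keys. Marking can be computed from $g$ and the report.

Write $d=d_{j,s}$. By Lemma B.1, Azuma's inequality and a union bound, a uniform entry is marked with probability at most $2^{2d/b}\cdot2\exp(-cd/J^2)$. The table has at most $(2J)^{2d/b}$ entries. Since $b=J^3$ and $d\ge b$, the probability that any false entry in the message is marked is at most
$$2J\exp\{-cJ+2\log(4J)\}\le J^{-2}$$
for large $J$.

*Step 2: Decode.* If fewer than $2t$ reports have a marked entry, put $j^*=1$ and return zero. Otherwise take the $2t$ such reports with the largest block indices, and let $j^*$ be the smallest of these indices. Use the address of a marked entry in each to interpolate the polynomials for $k_0,\dots,k_{j^*-1}$. Return
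$$\frac\sigma J\sum_{j<j^*}\mu_j(g),$$
computed from the decoded values, or zero if those values are not signs. The output is always bounded by $2^{t+2}$. If no false entry is marked, the decoding is correct.

*Step 3: Bound the omitted blocks.* Call block $j$ *heavy* if $|\mu_j(g)|>1/J$ under the true keys. The true entry of every sampled heavy block is marked. So at most $2t$ heavy blocks with $j\ge j^*$ were sampled.

Scan the heavy blocks in decreasing order. The number $H$ of heavy blocks with $j\ge j^*$ is at most the waiting time for $2t+1$ successes in independent trials with success probability $R^s/J$. Hence $EH^2\le CJ^2R^{-2s}$.

When no false entry is marked, the error is at most $(2^{t+2}H+1)/J$. Together with Step 1 and $J\ge R^s$, this proves the lemma. ∎

### B.5 Hiding the Sign

**Lemma B.4.** *With uniform keys, the total variation distance between the message sequences of $n$ observations under $\sigma=1$ and $\sigma=-1$ is $O(1/R)$.*

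*Proof.* The *pattern* consists of the message types and the sampled blocks. It is independent of $\sigma$ and the keys. Say that a report *collides* if another report on the same block has equal or higher type. Call a pattern *good* if it has no message of type $t+1$ and each message has fewer than $2t$ colliding reports.

*Step 1: Most patterns are good.* We have $np_{t+1}=1/R$, and $np_s\ge R$ for $s\le t$. So, with probability $1-O(1/R)$, there is no message of type $t+1$ and there are at most $2np_s$ messages of each type $s\le t$. Condition on such types.

A given message of type $s$ has a colliding report on block $j$ with probability at most
$$\frac{R^s}J\sum_{s'=s}^t2np_{s'}\frac{R^{s'}}J\le\frac{4R^{2t+1}}{J^2}=\frac4{RJ}.$$
These events are independent across $j$. So the message has at least $2t$ colliding reports with probability at most $(4/R)^{2t}$. There are at most $4R^{2t-1}$ messages, so the pattern is good with probability $1-O(1/R)$.

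*Step 2: Fix the addresses of the colliding reports.* Condition on a good pattern. For each message, choose $2t-1$ nonzero field elements that include the indices of its colliding blocks. The values of its polynomials at these points are uniform and independent of $\sigma$ and the keys. Condition on all these values.

Each polynomial is now determined by its value at zero. Thus the address of each colliding report is fixed, and the address of any other report on block $j$ is a function of $k_0,\dots,k_{j-1}$.

*Step 3: Generate the blocks in increasing order.* Condition further on $k_0,\dots,k_{j-1}$ and all reports on earlier blocks. The keys $k_j$ are still uniform. The joint law of the colliding reports on block $j$ and of the displayed keys does not depend on this further conditioning, because those reports have fixed addresses.

At most one report on block $j$ does not collide. If it exists and has type $s$, all other reports on that block have smaller type. So $k_{j,s}$ appears nowhere else in the reports on block $j$. Its table is therefore uniform and independent of their other contents, whatever its address.

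Hence the conditional law of the reports on each block does not depend on $\sigma$, the earlier keys or the earlier reports. Given a good pattern, the messages have the same law for both signs. ∎

### B.6 Proof of Theorem 3.2

Part 1 follows from Lemma B.2.

*Step 1: Prove part 2.* Consider $N$ observations from a law in $\mathcal M_n$, where $N$ and $n$ are unrelated. If there is no message, put $\widehat c=0$. Otherwise take the first message of the highest type present. Let $\widehat c$ be $\eta$ times the estimate of Lemma B.3, or the exact value $\eta\sigma\mu(g)$ if the type is $t+1$. The index $n$ is read from $W$.

If the highest type is $s\le t$, with $s=0$ meaning no message, then type $s+1$ is absent. This has probability at most $1/(Np_{s+1})$. Since $p_{s+1}=\eta^2R^{1-2s}$,
$$N\,E\{\widehat c-\eta\sigma\mu(g)\}^2\le C\sum_{s=0}^t\frac{\eta^2R^{-2s}}{p_{s+1}}\le\frac{C'}R .$$
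The same quantity is also at most $CNe^{-Np_{t+1}}$. The first bound is small for all large $n$. The second tends to zero as $N\to\infty$ for each fixed $n$. So the supremum over $\mathcal M$ and $g$ is bounded and tends to zero.

By (B.1), part 2 holds with
$$T_N(g)=\frac9{4N}\sum_iA_ig(Y_i)+\frac{\widehat c}3 .$$

*Step 2: Prove part 3.* Use $\mathcal M_n$ at sample size $n$, with $G$ uniform and with uniform keys and $\zeta$. By Lemmas B.2 and B.4, the total variation distance between the laws of the data under the two signs tends to zero.

By (B.1) and Lemma B.1, for every choice of keys, the functional $\sup_{y\in[0,1]}\{F_1(y)-y\}$ equals $\eta/3$ when $\sigma=1$. It is at most $\eta/(3J)\le\eta/12$ when $\sigma=-1$. An estimator with uniform error less than $\eta/8$ therefore identifies $\sigma$. So every estimator has error at least $\eta/8$ with probability at least $1/2-o(1)$ under some law. By the choice of $t$, for large $n$,
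$$\sqrt n\,\eta/8=J^{(t-1)/(2t+2)}/8\ge(\log\log n)^\gamma .$$

Finally, $F_1$ is continuous and strictly increasing on $[0,1]$, and equals $y$ there outside $[1/4,3/4]$. Since $Q_0(\tau)=\tau$,
$$-\inf_{\tau\in[1/4,3/4]}\Delta_Q(\tau)=\sup_{y\in[0,1]}\{F_1(y)-y\}.$$
The same argument therefore applies to $\Delta_Q$. ∎

## C Derivation and Proof for the Lower Bound with a Known Outcome Bridge

*Step 1: Construct the model.* Use Sections B.1 and B.2 with $t=1$, $G$ uniform and $\sigma\in\{0,1\}$. Let block $j$ have key length $d_j=2^{S_j}$, where $S_j=\sum_{i<j}d_i$.

Since $S_{j+1}+1\le2^{S_j+1}$, we can take $J=\log^*n-O(1)$ blocks while keeping $10^S\le n^{1/4}$. Put $p=\sqrt J/(2n)$ and $\eta=\sqrt p$.

A message is a pair $(j,f)$. The block $j$ is uniform, and $f:\{\pm1\}^{S_j}\to\{\pm1\}^{d_j}$ is a uniform table. When $\sigma=1$, the entry $f(k_1,\dots,k_{j-1})$ is replaced by $k_j$. The model is the union of these laws over all sufficiently large $n$. By Lemma B.2, it satisfies part 1 of Theorem 3.2.

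*Step 2: Exhibit the bridge.* Write $\mu_j^{z,u}$ for $\mu_j$ when the earlier keys are $z$ and its own key is $u$. Define
$$\psi_g(j,f)=\sum_{z\in\{\pm1\}^{S_j}}\mu_j^{z,f(z)}(g),\qquad
h_g(W)=\int_0^1g(y)\,dy+p^{-1/2}\,U\,\psi_g(j,f)\,\mathbf 1\{W\ne\varnothing\}.$$
Since $W$ displays $n$ and $U$ whenever $W\ne\varnothing$, this is a known function of $W$. It is linear in $g$.

By Lemma B.1, each random entry contributes to $\psi_g$ an independent centered term of variance at most $64/d_j$. There are at most $2^{S_j}=d_j$ such entries. The true entry, when present, contributes $\mu_j(g)$, and $|\mu_j(g)|\le8$. Hence
$$E\psi_g=\sigma\mu(g),\qquad E\psi_g^2\le128 .$$
These two facts give the bridge equation and the variance bound.

*Step 3: Bound the distance between the hypotheses.* Draw the keys and $\zeta$ uniformly. The probability that two of the $n$ observations report the same block is at most $\binom n2p^2/J\le1/8$.

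If the reported blocks are distinct, generate them in increasing order. Given the earlier keys and tables, $k_j$ is uniform, so the table for block $j$ is uniform under either value of $\sigma$. By Lemma B.2, the two laws of the data are at total variation distance at most $1/8+o(1)$.

The functional $\sup_{y\in[0,1]}\{F_1(y)-y\}$ equals $\sigma\eta/3$. So every estimator has uniform error at least $\eta/6$ with probability at least $7/16-o(1)$ under some law. For large $n$,
$$\frac\eta6=\frac{J^{1/4}}{6\sqrt{2n}}\ge\frac{(\log^*n)^{1/4}}{10\sqrt n}.$$
This proves Theorem 3.3. ∎
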